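# Sharp thresholds for combining Lower and Upper bounded Clusterings with non-uniform bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Grover and Dabas merge a clustering that respects lower bounds on cluster sizes with one that respects upper bounds. The result keeps the lower bounds and violates the upper bounds by a factor of 2, provided that one of the two bounds is uniform. We determine how far this assumption can be relaxed. Suppose that the largest lower bound is at most $\theta$ times the smallest upper bound. The merged cost can be bounded in terms of the two input costs only if the violation is at least $\max\{\theta,\min\{2\theta,2\}\}$. This violation also suffices, provided that for the sum objectives it exceeds 1. In particular, violation 2 is possible exactly when $\theta\le 2$.

For $k$-median at violation 2, with input costs $A$ and $B$, the best linear guarantee is $2A+2B$ for $\theta\le1$ and $3A+2B$ for $1<\theta\le2$. For $\theta\le 1$ we find the best linear guarantee at every violation for $k$-median, facility location, $k$-facility location, $k$-supplier and $k$-center. The lower bounds are unconditional.

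**Keywords:** Facility Location, $k$-Median, $k$-Center, Non-uniform Bounds, Tight Examples.

## 1 Introduction

Many clustering applications restrict the sizes of the clusters. A lower bound $\mathcal L_i$ on the number of clients of an open facility $i$ provides anonymity or profitability, and an upper bound $\mathcal U_i$ models capacity. Imposing both gives the lower and upper bounded versions of $k$-Median (LUkM), Facility Location (LUFL), $k$-Facility Location (LUkFL), $k$-Supplier (LUkS) and $k$-Center (LUkC). We call the first three the *sum problems*.

Gupta, Grover and Dabas [1] treat all five in one framework. They compute a solution $AS_1$ of cost $A$ that respects the lower bounds, and a solution $AS_2$ of cost $B$ that respects the upper bounds within a factor $\beta$. When one of the bounds is uniform, they combine the two at cost $2A+7B$ with violation $\beta+1$. If also $2\mathcal L_i\le\mathcal U_i$, they obtain violation $\beta+\epsilon$ at cost $O((A+B)/\epsilon)$.

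We ask which of these assumptions and losses are necessary. Call an instance a *$\theta$-instance* if
$$\max_i\mathcal L_i\le\theta\,\min_i\mathcal U_i .$$
The two settings of [1] are contained in the cases $\theta=1$ and $\theta=1/2$. A *$\lambda$-solution* respects the lower bounds and the cardinality constraint, and violates the upper bounds by a factor of at most $\lambda$.

Throughout, $\theta>0$ and $\lambda\ge\beta\ge1$ are fixed. A pair $(\Delta_1,\Delta_2)$ is *achievable* if every $\theta$-instance, with every choice of $AS_1$ and $AS_2$, has a $\lambda$-solution of cost at most $\Delta_1A+\Delta_2B$. All our positive results are polynomial time algorithms. Define
$$\tau(\theta)=\begin{cases}2\theta&\text{if }\theta\le1,\\ 2&\text{if }1\le\theta\le2,\\ \theta&\text{if }\theta\ge2.\end{cases}$$

**Theorem 1.** *For LUkS and LUkC, some pair is achievable if and only if $\lambda\ge\tau(\theta)$. For the sum problems, some pair is achievable if and only if $\lambda\ge\tau(\theta)$ and $\lambda>\beta$.*

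For $\lambda\ge\tau(\theta)$ and $\lambda>\beta$, define
$$g=\begin{cases}\lambda/(\lambda-\beta)&\text{if }\theta>1\text{ and }\lambda<\theta+1,\\ \max\{1,\ \theta/(\lambda-\beta)\}&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $\lambda\ge\tau(\theta)$ and $\lambda>\beta$. Every achievable pair satisfies*

- *$\Delta_1\ge1+g$ and $\Delta_2\ge\max\{2,g\}$ for LUkM and LUkFL;*
- *$\Delta_1\ge1+g$ and $\Delta_2\ge g$ for LUFL.*

*These conditions are also sufficient if $\lambda\ge2\theta$ or $g\ge2$. This covers all cases with $\theta\le1$ and all cases with $\lambda\le2$. In the remaining cases, $(3,2)$ is achievable.*

**Theorem 3.** *Let $\lambda\ge\tau(\theta)$.*

1. *For LUkC, a pair is achievable if and only if $\Delta_1\ge2$ and $\Delta_2\ge1$.*
2. *For LUkS and any values of $A$ and $B$, radius $\max\{2A+B,\,A+2B\}$ may be necessary. This radius can always be attained if $\lambda\ge2\theta$. Otherwise $2A+3B$ can be attained.*

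Table 1 shows these results at the violation used in [1].

| Problem | [1], one bound uniform | $\theta\le1$ | $1<\theta\le2$ | $\theta>2$ |
|---|---|---|---|---|
| LUkM, LUkFL | $2A+7B$ | $2A+2B$ | $3A+2B$ | impossible |
| LUFL | $2A+7B$ | $2A+B$ | $3A+2B$ | impossible |
| LUkC | $2A+7B$ | $2A+B$ | $2A+B$ | impossible |
| LUkS | $2A+7B$ | $\max\{2A+B,A+2B\}$ | $2A+3B$ (†) | impossible |

*Table 1: Guarantees for $\beta=1$ and $\lambda=2$. In the last three columns, all coefficients are optimal except possibly those marked (†).*

In the second setting of [1] we have $g=\max\{1,1/(2\epsilon)\}$. So the factor $1/\epsilon$ is unavoidable for the sum problems, whereas $\epsilon=0$ is possible for LUkS and LUkC.

The lower bounds above apply to every guarantee expressed through $A$ and $B$, whatever the running time and whichever facilities are opened. They do not rule out algorithms that are analysed directly against the two-sided optimum.

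### 1.1 Related Work

The inputs to the framework come from algorithms for lower bounds alone [9, 10, 11] and upper bounds alone [12, 13, 14]. For facility location with both bounds, Friggstad et al. [7] violate both, and Grover et al. [8] violate only the upper bound when both are uniform. Ding et al. [6] and Rösner and Schmidt [5] give true approximations for LUkS and LUkC with a uniform lower bound. The reduction in [5] calls a capacitated algorithm repeatedly and is analysed against the two-sided optimum.

The closest works are [1] and the study of the same modular approach for $k$-median by Dabas et al. [2]. We reuse several earlier ideas.

- Concatenating two assignments, and then cancelling cycles and paths until each tree has at most one non-full facility, is due to Li [3, Theorem 1.2]. He uses it to convert soft capacities into hard ones.
- The groups of $2\ell-1$ clients in Lemma 1 resemble an integrality gap example in [3].
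- Replacing a facility of $AS_2$ by a nearby facility of $AS_1$ is the nesting idea that Arutyunova and Schmidt [4] apply to lower bounds.
- The stars in Section 4.1 are those of [1].

### 1.2 High Level Idea

There are two obstacles to a small violation. A group of clients may be too large for one facility but too small for two. It may also be too large for a small facility but too small for a big one. Together these give $\tau(\theta)$. Above the threshold, a few surplus clients can force a distant facility to open and draw in many others. This gives $g$.

For the matching algorithms, we view the difference between $AS_1$ and $AS_2$ as a flow on a forest. Only the most expensive facility of each tree can be short of clients, and we fill, empty or replace it. To get $\Delta_1<3$ with non-uniform lower bounds, we must keep the clients of small clusters of $AS_1$ out of the flow. Replacing a facility then takes clients away from other trees. This does no harm because the most expensive facility of a tree remains so as the tree splits. A closed facility therefore never has to reopen.

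### 1.3 Organisation of the Paper

Section 2 gives the examples. Section 3 gives the algorithms for the sum problems, and Section 4 those for LUkS and LUkC. Section 5 concludes.

## 2 Examples that Limit the Framework

**Problem Definitions:** We are given $n$ clients $\mathcal C$, facilities $\mathcal F$, a metric $c$ in which points may be co-located, integers $1\le\mathcal L_i\le\mathcal U_i$, and an integer $k$. A solution opens at most $k$ facilities and assigns every client to one of them. The *load* of a facility is its number of clients. In a $\lambda$-solution, every open facility $i$ has load in $[\mathcal L_i,\lambda\mathcal U_i]$.

LUkFL minimises opening costs plus the sum of the assignment distances. LUkM has no opening costs, and LUFL has $k=|\mathcal F|$. LUkS minimises the largest assignment distance, and LUkC is the case $\mathcal F=\mathcal C$.

The solution $AS_1=(\mathcal F_1,\sigma_1)$ has loads at least $\mathcal L_i$. As in [1], it must satisfy $|\mathcal F_1|\le k$ only for LUkS and LUkC. The solution $AS_2=(\mathcal F_2,\sigma_2)$ has loads at most $\beta\mathcal U_i$ and satisfies $|\mathcal F_2|\le k$.

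In the examples, $U$ is a sufficiently large integer, and
$$L=\lfloor\theta U\rfloor,\qquad \ell=\min\{L,U\},\qquad u=\lfloor\beta U\rfloor,\qquad V=\lfloor\lambda U\rfloor .$$
Opening costs are zero. We use three types of facility, with the following (lower, upper) bounds:

- *big*: $(L,\max\{L,U\})$;
- *plain*: $(\ell,U)$;
- *tiny*: $(1,U)$.

Every example is therefore a $\theta$-instance, with a uniform upper bound when $\theta\le1$. Every example also has a solution without violation. Parts called *remote* are so far apart that one assignment between them exceeds the bound being proved, so we ignore such assignments.

**Lemma 1.** *If $\lambda<\tau(\theta)$, each of the five problems has a $\theta$-instance with $A=B=0$ in which every $\lambda$-solution costs at least 1.*

*Proof.* We use two sites at distance 1, with one facility per client, and $k=4$.

Suppose first that $\lambda<\min\{2\theta,2\}$, so that $V<2\ell-1$. Put $2\ell-1$ clients at the first site and $\ell+1$ at the second, and make all facilities plain. Three clusters of size $\ell$ form a feasible solution. $AS_1$ opens one facility per site and $AS_2$ opens two. A $\lambda$-solution of cost 0 can open only one facility at the first site, and that facility would be overloaded.

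Otherwise $1\le\lambda<\theta$, so $V<L-1$. Put $L-1$ clients at the first site and $L+1$ at the second. One facility at the first site is tiny, and all others are big. Two clusters of size $L$ form a feasible solution. At the first site, $AS_1$ opens the tiny facility and $AS_2$ opens a big one. At the second site, they open one and two facilities respectively. A $\lambda$-solution of cost 0 cannot open a big facility at the first site, and the tiny one would be overloaded. ∎

**Lemma 2.** *For the sum problems, no pair is achievable if $\lambda=\beta$. If $\lambda>\beta$ and $\lambda\ge\tau(\theta)$, every achievable pair has $\Delta_1\ge1+g$ and $\Delta_2\ge g$.*

*Proof.* Let $a,b\ge0$ and $m\ge V-u+1$. The *spider* is a tree metric whose centre holds a plain facility and $u$ clients. It has $m$ legs. Each leg has a client at distance $a$ from the centre, and a big facility at a further distance $b$.

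For feasibility, add a remote site with at least $L$ clients, chosen so that $L$ divides $n$, and with $n$ big facilities. Let $k=|\mathcal F|$. Both input solutions serve the remote site at no cost. On the spider, $AS_1$ sends everyone to the centre, so $A=ma$. $AS_2$ serves each leg client on its own leg, so $B=mb$.

Suppose a $\lambda$-solution sends $N$ clients to leg facilities. Every client pays its distance to the centre, and these $N$ clients pay a further $a+b$. The only exception is that a client served on its own leg saves $2a$. At most $N/L$ leg facilities are open, so the cost is at least
$$ma+N(a+b)-\frac{2aN}{L}\ \ge\ A+\frac Nm\Big(1-\frac2L\Big)(A+B).$$

The centre holds at most $V$ clients. Hence $N\ge m+u-V\ge1$, and so $N\ge L$. We now let $U\to\infty$ and choose $m$ in three ways.

- With $m=U^2$, we get $N/m\ge1-o(1)$.
- With $m=V-u+1$, we get $N/m\ge L/m$. This tends to $\theta/(\lambda-\beta)$, and to infinity if $\lambda=\beta$.
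- If $\theta>1$ and $\lambda<\theta+1$, again take $m=V-u+1$. The spider has $V+1<L+U$ clients, too few for a leg facility and the centre together. So $N=V+1$, and $N/m\to\lambda/(\lambda-\beta)$.

Taking $(a,b)=(1,0)$ and $(0,1)$ proves the lemma. ∎

**Lemma 3.** *For LUkM and LUkFL, every achievable pair has $\Delta_2\ge2$.*

*Proof.* Take a star with $m=\ell-1$ unit edges, and let $k=1$. The centre is a big facility, and each leaf holds a client and a tiny facility. $AS_1$ opens the leaves and $AS_2$ opens the centre, so $A=0$ and $B=m$. Since $m<L$, a $\lambda$-solution must open a leaf, at cost $2(m-1)$. ∎

**Lemma 4.** *For LUkS and any $a,b\ge0$, some $\theta$-instance has $A=a$, $B=b$ and no $\lambda$-solution of radius below $\max\{2a+b,a+2b\}$. For LUkC, every achievable pair has $\Delta_1\ge2$ and $\Delta_2\ge1$.*

*Proof.* For LUkS, first take the spider with $m>V+2u$, so that $N>2u$. Of these $N$ clients, at most $N/2$ are served on their own leg and at most $u$ come from the centre. Some client therefore travels $2a+b$.

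Next, let $q=\lceil(V+1)/U\rceil\ge2$ and $k=2q-1$. Take one site with $V+1$ clients and $q$ tiny facilities, together with $q-1$ gadgets, all mutually remote. A gadget is a path
$$\text{tiny facility},\ \text{client},\ \text{big facility},\ \text{client},\ \text{tiny facility}$$
with edge lengths $a,b,b,a$.

$AS_1$ opens one facility at the site and both tiny facilities of each gadget. $AS_2$ opens $q$ facilities at the site and the big facility of each gadget. Both open $k$ facilities. Opening $q$ facilities at the site and one tiny facility per gadget is feasible. A $\lambda$-solution cannot open a big facility. So radius below $a+2b$ needs two facilities per gadget and two at the site, which is $2q>k$ in total.

For LUkC, replace each gadget by two points at distance 1, and make all points tiny. The same count gives $A=0$, $B=1$ and radius at least 1, so $\Delta_2\ge1$.

Finally, take a star with unit edges on $n>V$ plain points, where $\ell$ divides $n$, and let $k=n$. Then $A=1$ and $B=0$. Some leaf must open and serve at least $\ell\ge3$ points, one of which is another leaf. Hence $\Delta_1\ge2$. ∎

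## 3 Combining Solutions for the Sum Problems

From now on, write
$$\Lambda=\max_i\mathcal L_i,\qquad u_i=\lfloor\beta\mathcal U_i\rfloor,\qquad V_i=\lfloor\lambda\mathcal U_i\rfloor,\qquad R_i=\sigma_1^{-1}(i).$$
Also write $a_j=c(j,\sigma_1(j))$ and $b_j=c(j,\sigma_2(j))$. Since $\mathcal L_i\le\min\{\theta,1\}\,\mathcal U_i$, the assumption $\lambda\ge\tau(\theta)$ gives
$$V_i\ge\Lambda\quad\text{and}\quad V_i\ge2\mathcal L_i\qquad\text{for all } i.\tag{1}$$
We open only facilities of $\mathcal F_1\cup\mathcal F_2$, and all our coefficients are at least 1. It is therefore enough to bound the service cost.

### 3.1 Plans and shifts

A *plan* places each client at a facility and specifies a nonnegative integer flow $x$ on arcs between facilities. The load of $v$ is the number of clients placed at $v$, plus inflow, minus outflow. Let $P$ be the total distance from the clients to their places, and let $W=\sum x(v,w)\,c(v,w)$.

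If all loads are nonnegative, there is an assignment with these loads and cost at most $P+W$. To find it, decompose $x$ into paths and cycles and move one client along each unit path.

In our plans, arcs go from $\mathcal F_1$ to $\mathcal F_2$. We keep a set $K$ of *candidates*, initially $\mathcal F_2$. Each candidate $h$ has a limit $\kappa_h$ that is at least its load. The other nodes incident with arcs are *sources*. A source has load 0 and no incoming arc. Arcs with zero flow are deleted.

We first make the support of $x$ a forest. Given an undirected cycle, we push flow around it, in a direction that does not increase $W$, until an arc vanishes. For a directed cycle we use the decreasing direction. Loads do not change.

On this forest, fix potentials $\pi$ with $\pi(w)-\pi(v)=c(v,w)$ for every arc $(v,w)$. Order the nodes by $\pi$, breaking ties so that every arc points to a later node. The last node of a tree is its *top*. A top has no outgoing arc, so it is not a source and its load is nonnegative. We never add arcs, so **a top remains a top**.

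A *shift* applies when a candidate $h$ is not a top and has load below $\kappa_h$. It sends one unit from the top $f$ of that tree to $h$ along the tree path, raising forward arcs and lowering backward arcs. The inflow and load of $f$ fall by one, the load of $h$ rises by one, and other loads are unchanged. The change in $W$ is $\pi(h)-\pi(f)\le0$.

To *settle* a plan is to shift until no shift applies. Afterwards every non-top candidate $h$ has load exactly $\kappa_h$, so all loads are nonnegative. Between two settlings, our algorithms create negative loads totalling at most $n$ in absolute value, so loads stay in $[-n,2n]$. A node gains by shifts only before it becomes a top, and loses only afterwards. Settling therefore takes $O(n|\mathcal F|)$ shifts.

### 3.2 Combining down to the threshold

**Lemma 5.** *Let $\lambda\ge\tau(\theta)$, $\lambda>\beta$ and $G=\max\{2,g\}$. Then $(1+G,G)$ is achievable for the sum problems.*

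**Algorithm 1.** Place each client $j$ at $\sigma_1(j)$. If $\sigma_1(j)\ne\sigma_2(j)$, add one unit to the arc $(\sigma_1(j),\sigma_2(j))$. Set $\kappa_h=u_h$, make the support a forest, and call all trees *active*.

While an active tree exists, settle the active trees and pick one, say $T$. Let $f$ be its top and $\delta$ the load of $f$. Apply the first rule that fits.

1. If $\delta=0$ or $\delta\ge\mathcal L_f$, deactivate $T$.
2. Suppose some arc $(r,f)$ with $r\in K$ has $x(r,f)+u_r>V_r$. If $\delta+u_r\ge\mathcal L_f+\mathcal L_r$, raise $x(r,f)$ by $\mathcal L_f-\delta$. Otherwise raise it by $u_r$. Deactivate $T$.
3. Otherwise, delete all arcs $(r,f)$ with $r\in K$. If no arc into $f$ remains, deactivate all of $T$. If some remain, let $\delta'$ be their total flow and $(r,f)$ the shortest of them.
   - For each remaining arc $(r',f)$, move $x(r',f)$ placed clients from $r'$ to $r$ and delete the arc. Replace $f$ by $r$ in $K$.
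   - If $\delta'\ge\mathcal L_r$, deactivate all of $T$.
   - If $\delta'<\mathcal L_r$, lower the arcs leaving $r$ by $\mathcal L_r-\delta'$ in total. The component of $T-f$ that contained $r$ stays active, and the rest of $T$ is deactivated.

*Proof of Lemma 5.* Active trees satisfy three invariants:

- every candidate $h$ has load at most $u_h$;
- every source has load 0;
- every node $v$ that holds placed clients holds at least $\mathcal L_v$ of them.

These hold initially and are kept by shifts. When a rule is applied, each non-top candidate $h$ has load $u_h\in[\mathcal L_h,V_h]$. In Rules 2 and 3 we have $\delta<\mathcal L_f$. So $f$ holds no placed client, and $\delta$ is its inflow.

*Rule 2.* In the first alternative, $f$ gets load $\mathcal L_f$ and $r$ keeps at least $\mathcal L_r$. In the second, $r$ gets load 0 and $f$ gets $\delta+u_r>V_r\ge\mathcal L_f$. Moreover, by (1),
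$$2\mathcal L_r\le V_r<\delta+u_r<\mathcal L_f+\mathcal L_r .$$
Hence $\mathcal L_r<\mathcal L_f$ and $\delta+u_r<2\mathcal L_f\le V_f$.

The old flow on $(r,f)$ exceeds $\lambda\mathcal U_r-u_r\ge(\lambda-\beta)\mathcal U_r$. In both alternatives it rises by at most $u_r\le\beta\mathcal U_r$, so it grows by a factor of at most $\lambda/(\lambda-\beta)$.

If $\theta\le1$ or $\lambda\ge\theta+1$, then $V_r\ge\Lambda+\mathcal L_r$, and the first alternative applies. The new flow is then at most $\mathcal L_f\le\theta\mathcal U_r$, so the factor is at most $\theta/(\lambda-\beta)$. In every case the factor is at most $g$.

*Rule 3.* Since Rule 2 does not apply, deleting an arc from a candidate $h$ leaves $h$ with load at most $V_h$. The remaining arcs come from sources. Moving a client from $r'$ to $r$ raises $P$ by at most $c(r',f)+c(f,r)\le2c(r',f)$. Afterwards $f$ and the other sources have load 0, and $r$ has load $\delta'<\Lambda\le V_r$.

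The arcs still leaving $r$ carry at least $\mathcal L_r-x(r,f)\ge\mathcal L_r-\delta'$, so the lowering is possible. It gives $r$ load $\mathcal L_r\le u_r$ and only lowers the loads of other candidates. Thus the invariants are kept.

Each iteration deactivates at least one node, so the algorithm ends. Only candidates have positive load at the end, each such load lies in $[\mathcal L_h,V_h]$, and $|K|\le k$.

The quantity $P+W_{\rm inactive}+G\,W_{\rm active}$ never increases. Initially it is at most $\sum_ja_j+G\sum_j(a_j+b_j)$, which proves the lemma. ∎

### 3.3 Reducing the cost when $\lambda\ge2\theta$

**Lemma 6.** *Let $\lambda\ge2\theta$ and $\lambda>\beta$. Then $(1+g,\max\{2,g\})$ is achievable for LUkM and LUkFL, and $(1+g,g)$ is achievable for LUFL.*

Here $V_i\ge2\Lambda$ and $g=\max\{1,\theta/(\lambda-\beta)\}$. Put
$$s=\min\{\Lambda-1,\ \lfloor(\lambda-\beta)\Lambda/\theta\rfloor\},\qquad\kappa_h=V_h-s .$$
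Then $\Lambda/(s+1)\le g$. Since $s\le(\lambda-\beta)\mathcal U_h$, we have $\kappa_h\ge u_h$. Also $\kappa_h\ge2\Lambda-s>\Lambda$.

Call $i\in\mathcal F_1\setminus\mathcal F_2$ *small* if $|R_i|<\Lambda$. A client $j$ is of *Type II* if $\sigma_1(j)$ is small, and of *Type I* otherwise. Small facilities will not be nodes of the forest, so every source has outflow at least $\Lambda$.

**Algorithm 2.**

1. Treat the Type I clients as at the start of Algorithm 1. Place each Type II client $j$ at $\sigma_2(j)$, with no flow. Make the support a forest and settle.
2. While some $f\in\mathcal F_2\setminus\mathcal F_1$ has load below $\Lambda$, inflow at most $s$, and a placed client, *retire* $f$ as follows.
   - Among the clients $j$ placed at $f$, choose one minimising $c(f,\sigma_1(j))$, and let $i=\sigma_1(j)$.
   - Move to $i$ all clients placed at $f$, and all clients of $R_i$ wherever they are placed.
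   - Settle.
3. For each top $f\notin\mathcal F_1$ with load strictly between 0 and $\Lambda$, let $\delta$ be its inflow.
   - If $\delta\le s$, delete every arc $(r,f)$. When $r$ is a source, add the deleted flow to another arc leaving $r$.
   - If $\delta>s$, raise the shortest arc $(r,f)$ until $f$ has load $\Lambda$. When $r$ is a source, lower its other arcs by the same total.

**Claim 1.** *During Step 2, a retired facility holds no placed client and its inflow stays at most $s$.*

*Proof.* When $f$ retires, the plan is settled and the load of $f$ is below $\kappa_f$. So $f$ is a top. It remains a top, and shifts can only lower its inflow. Step 2 never moves a client to a facility of $\mathcal F_2$. ∎

*Proof of Lemma 6.* By Claim 1, Step 2 runs at most $|\mathcal F_2|$ times.

*Small facilities.* Clients placed at $f\notin\mathcal F_1$ are of Type II, so the facility $i$ chosen in Step 2 is small. From then on $R_i$ stays at $i$, so $i$ is not chosen again. Its load is at least $|R_i|\ge\mathcal L_i$ and less than $2\Lambda\le V_i$.

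*Candidates.* After Step 2, every non-top candidate $h$ has load $\kappa_h$. A top $f\in\mathcal F_1$ holds $R_f$ and has no outflow, so its load lies in $[\mathcal L_f,\kappa_f]$. Thus only the tops treated in Step 3 can violate a bound.

Suppose $\delta\le s$. Since Step 2 has ended, $f$ holds no placed client, so its load becomes 0. A source $r$ has outflow at least $\Lambda>s$, so it has another arc $(r,h)$. This arc satisfies
$$c(r,h)=\pi(h)-\pi(r)\le\pi(f)-\pi(r)=c(r,f),$$
so $W$ does not increase. Every other candidate $h$ of the tree gains at most $s$ and has load at most $V_h$.

Suppose $\delta>s$. The increase is at most $\Lambda-\delta$. If $r$ is a source, its other arcs carry at least this much. Every other candidate $h$ keeps load at least $\kappa_h-(\Lambda-s)\ge\Lambda$. As $(r,f)$ is the shortest arc into $f$, the cost of these arcs grows by a factor of at most $\Lambda/\delta\le g$.

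*Cardinality.* By Claim 1, every retired facility ends with load 0. Each small facility that is opened has its own retired facility. So at most $|\mathcal F_2|\le k$ facilities are open.

*Cost.* The final $W$ is at most $g\sum_{\text{Type I}}(a_j+b_j)$. A Type II client $j$ ends up placed at $\sigma_1(j)$, at $\sigma_2(j)$, or at the facility $i$ chosen when $f=\sigma_2(j)$ retired. In the last case,
$$c(j,i)\le b_j+c(f,\sigma_1(j))\le a_j+2b_j .$$
Hence
$$P+W\le\sum_{\text{Type I}}\big((1+g)a_j+g\,b_j\big)+\sum_{\text{Type II}}(a_j+2b_j).$$

For LUFL, place each Type II client at $\sigma_1(j)$ from the start. Step 2 then does nothing, and such a client pays only $a_j$. ∎

**Proof of Theorem 2:** Necessity follows from Lemmas 2 and 3. Sufficiency follows from Lemma 6 when $\lambda\ge2\theta$, and from Lemma 5 when $g\ge2$. When $g<2$, Lemma 5 gives $(3,2)$.

If $\theta\le1$, then $\lambda\ge\tau(\theta)=2\theta$. If $\theta>1$ and $\lambda\le2$, then $\lambda=2<\theta+1$, so $g=2/(2-\beta)\ge2$. ∎

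## 4 Combining Solutions for $k$-Center and $k$-Supplier

We may assume that every facility of $\mathcal F_2$ serves a client in $AS_2$.

### 4.1 Combining down to the threshold

**Lemma 7.** *If $\lambda\ge\tau(\theta)$, then $(2,1)$ is achievable for LUkC and $(2,3)$ is achievable for LUkS.*

*Proof.* For $f\in\mathcal F_2$, let $\eta(f)$ be a nearest facility of $\mathcal F_1$, with $\eta(f)=f$ when $f\in\mathcal F_1$. Let $d=\max_fc(f,\eta(f))$. Then $d\le A+B$. For LUkC we have $d\le A$, because $f$ is itself a client.

For each $i$ with $\eta^{-1}(i)\ne\emptyset$, form the group of clients $j$ with $\eta(\sigma_2(j))=i$. While the group of some $i$ has fewer than $\mathcal L_i$ clients, move into it a client of $R_i$ from another group. Each client moves at most once. A group that ever receives a client ends with exactly $\mathcal L_i$ clients.

Let $M$ be the final size of the group of $i$. If $M\le V_i$, serve the group from $i$, within distance $\max\{A,B+d\}$.

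Otherwise the group received no client, so $M\le\sum_{f\in\eta^{-1}(i)}V_f$. Take a minimal set $S\subseteq\eta^{-1}(i)$ with $\sum_{f\in S}V_f\ge M$. We claim that $\sum_{f\in S}\mathcal L_f\le M$.

- If $|S|=1$, this follows from $M>V_i\ge\Lambda$.
- If $|S|\ge2$, split $S$ into two nonempty parts. By minimality, each part has $\sum V_f<M$. The claim then follows from $\mathcal L_f\le V_f/2$.

So $S$ can serve the group with loads in $[\mathcal L_f,V_f]$, within distance $B+2d$. The sets $\{i\}\cup\eta^{-1}(i)$ are disjoint, and we open at most $|\eta^{-1}(i)|$ facilities in each. ∎

### 4.2 Reducing the radius when $\lambda\ge2\theta$

**Lemma 8.** *If $\lambda\ge2\theta$, then LUkS has a $\lambda$-solution of radius at most $\max\{2A+B,A+2B\}$.*

Call $i\in\mathcal F_1$ *short* if $|R_i|<\Lambda$, whether or not it lies in $\mathcal F_2$. Each $f\in\mathcal F_2$ has a *pile* $N_f$, initially $\sigma_2^{-1}(f)$. We set $N_i=\emptyset$ for $i\notin\mathcal F_2$. A facility $f\in\mathcal F_2$ is *deficient* if it is not short and $0<|N_f|<\Lambda$. A short facility may also acquire a *bag* of clients and a *sponsor*.

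**Algorithm 3.** Apply the following rules as long as possible.

1. If a short $i\in\mathcal F_2$ has no bag and $|N_i|<\Lambda$, move $R_i$ into a new bag of $i$, with sponsor $i$.
2. Suppose $f$ is deficient and $\sigma_1(j)$ is short for all $j\in N_f$. Pick $j\in N_f$ and let $i=\sigma_1(j)$. Move $R_i\cup N_f$ into a new bag of $i$, with sponsor $f$.
3. Suppose $f$ is deficient and $N_f$ meets $R_r$, where $r$ is not short.
   - If some non-short $h\ne f$ has $N_h\cap R_r\ne\emptyset$ and $|N_h|+|N_f|<2\Lambda$, *push* $N_f\cap R_r$ into $N_h$.
   - Otherwise, *pull* $\Lambda-|N_f|$ clients of $R_r$ from other piles into $N_f$.

*Proof of Lemma 8.* Once $i$ has a bag, $R_i$ stays in it, so no facility gets two bags. Bags contain only clients $j$ with $\sigma_1(j)$ short. Thus in Rule 3 all of $R_r$ lies in piles, and the pull is possible. After a pull, each non-short donor still has at least $\Lambda$ clients.

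*Termination.* Rules 1 and 2 apply at most $|\mathcal F_1|$ times. Consider the pairs $(r,h)$ with $r$ not short and $N_h\cap R_r\ne\emptyset$. No rule creates such a pair, and each push destroys one. Each pull reduces the number of deficient facilities. So the algorithm ends in polynomial time.

*Loads.* Every pile has size at most $\max\{u_f,2\Lambda\}\le V_f$. Empty piles and piles of short facilities never receive clients. At the end, a nonempty pile of a facility without a bag has at least $\Lambda$ clients. We open that facility and assign the pile to it.

For a facility $i$ with a bag and sponsor $f$, let $Q$ be the union of the bag and $N_i$. Then $|Q|\ge|R_i|\ge\mathcal L_i$. If $|Q|\le V_i$, serve $Q$ from $i$. This is always the case when $i\notin\mathcal F_2$ or $f=i$, since then $|Q|<2\Lambda$.

Otherwise $2\Lambda<|Q|\le V_i+2\Lambda\le V_i+V_f$, and we split $Q$ between $i$ and $f$ within their bounds. The facility $f$ has no other use, since it has an empty pile, has no bag, and sponsors only this one.

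*Cardinality.* Every open facility outside $\mathcal F_2$ has its own closed sponsor. So at most $k$ facilities are open.

*Radius.* A client $j\in N_h$ either has $\sigma_2(j)=h$, or shares $\sigma_1(j)$ with a client that was in $N_h$ initially. Hence $c(j,h)\le2A+B$.

A client with short $\sigma_1(j)$ never moves between piles, so $c(i,f)\le A+B$ for every bag. Each client of $Q$ is within $A$ of $i$, or within $B$ of $i$ or $f$. It is therefore within $\max\{2A+B,A+2B\}$ of both. ∎

**Proof of Theorem 3:** Combine Lemmas 4, 7 and 8. ∎

**Proof of Theorem 1:** Necessity follows from Lemmas 1 and 2, and sufficiency from Lemmas 5 and 7. ∎

## 5 Conclusion and Future Work

Whether two one-sided clusterings can always be combined depends on the ratio of the largest lower bound to the smallest upper bound. For $\beta=1$ and violation 2, this ratio can be as large as 2 and no larger. For the sum problems, the best coefficient of $A$ jumps from 2 to 3 as soon as the ratio exceeds 1.

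**Additional results:** When $A$ and $B$ are the one-sided optima, Lemma 8 gives a 3-approximation for LUkS. The standard reduction from coverage (cf. [16]) shows that no polynomial time algorithm does better unless P = NP.

**Proposition 1.** *Let $\lambda\ge1$ and $\epsilon>0$ be fixed. It is NP-hard to find a $\lambda$-solution within $3-\epsilon$ of the optimum for LUkS, or within $1+2/e-\epsilon$ for LUFL. This holds even if both bounds are uniform and optimal solutions $AS_1$ and $AS_2$ are supplied.*

*Proof.* We use Feige's theorem in the form given by the proof of [15, Theorem 5.3]. For every $\xi>0$, given subsets of size $n/t$ of an $n$-element universe, it is NP-hard to distinguish two cases: some $t$ sets partition the universe, or any $t$ sets cover at most $(1-1/e+\xi)n$ elements. We may assume that every element lies in a set. We may also assume $t\ge\lambda/\xi$, since bounded $t$ can be handled by enumeration.

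The clients are the elements. There is a facility for each given set, one for each singleton, and a hub for the whole universe. A facility is at distance 1 from its own elements and 3 from the others. All other distances are 2. Set $\mathcal L_i=\mathcal U_i=n/t$ and $k=|\mathcal F|$, with no opening costs. The hub is an optimal $AS_1$, and the singletons form an optimal $AS_2$.

In the first case, all clients can be served at distance 1 without violation. In the second, a $\lambda$-solution opens at most $t$ facilities, and the hub serves at most $\xi n$ clients. So at least $(1/e-2\xi)n$ clients travel distance 3. Taking $\xi$ small proves both claims. ∎

**Future Work:** The threshold is settled for every $\theta$, but two questions about cost remain open when $\theta>1$ and $\lambda<2\theta$. For the sum problems with $g<2$, we do not know whether the necessary conditions of Theorem 2 are sufficient. For LUkS, the best radius lies between $\max\{2A+B,A+2B\}$ and $2A+3B$.
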